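\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pmin}{p_{\min,Q}}
\newcommand{\pmax}{p_{\max,Q}}
\newcommand{\pput}{p^{(r)}_{\mathrm{put}}}

\title{Nearly Sharp Error Bounds in Dimension and Order\\
for Putinar type Representations over the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be a polynomial of fixed degree $m\ge2$ with bounded coefficients, to be minimized over $Q:=[0,1]^n$. We study the worst-case error of the degree $r$ Putinar relaxation as a function of both $n$ and $r$. For $r\le cn$ this error has order exactly $n^m/\sqrt r$. For $r\ge Cn$ it has order $n^{m+3}/r^4$, up to a power of $\log r$. In particular it drops by a factor $\sqrt n$ between two constant multiples of $n$. The upper bounds come from conditioning a solution of the moment relaxation on sums of squares of random degree, and from matching its first three moments by a probability distribution.
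\end{abstract}

\section{Introduction}

For a polynomial $p$ of degree at most $m$ in $n$ variables and $Q:=[0,1]^n$, we are interested in the problem
\begin{equation}\label{eq:pop}
\pmin:=\min_{x\in Q}p(x)\,.
\end{equation}
The maximum is denoted by $\pmax$. Problem~\eqref{eq:pop} is NP-hard already for $m=2$. Lasserre's hierarchy~\cite{Las} bounds $\pmin$ from below by searching for Putinar type representations~\cite{Put} of degree $r$.

This note continues the work of De Klerk and Laurent~\cite{dKL} and of Magron~\cite{Mag}, who estimate the error of such relaxations in terms of $n$, $r$ and the size $L(p)$ of the coefficients. Later research has mostly addressed the limit $r\to\infty$ with $n$ fixed, where the optimal rate $r^{-4}$ was recently announced in~\cite{BGH}. That result leaves the dependence on $n$ open, and it only applies above a threshold depending on $n$. Here we give upper and lower bounds in which $n$ and $r$ vary together.

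\subsection{Preliminaries}
Let $\R_m[x]$ be the space of polynomials of degree at most $m$, and let $g_i:=x_i(1-x_i)$. The truncated quadratic module $M_r$ consists of the polynomials $s_0+\sum_is_ig_i$, where each $s_i$ is a sum of squares (SOS) and each summand has degree at most $r$. For even $r\ge m$ put $\pput:=\sup\{\mu:p-\mu\in M_r\}$.

For $p=\sum_\alpha p_\alpha x^\alpha$, set $\|p\|_1:=\sum_\alpha|p_\alpha|$ and $L(p):=\max_\alpha|p_\alpha|\,\alpha!/|\alpha|!$. If we write $p=\sum_{d\le m}\langle A_d,x^{\otimes d}\rangle$ with symmetric tensors $A_d$, then $L(p)$ is the largest absolute value of their entries. The worst-case error is
\[
E_m(n,r):=\sup\{\pmin-\pput:\ p\in\R_m[x],\ L(p)\le1\}\,.
\]
Throughout, $m,n\ge2$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\lesssim$, depend only on $m$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

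\subsection{Error bounds for Schm\"udgen type representations}
Schm\"udgen type representations also allow products of the constraints. For them, De Klerk and Laurent~\cite{dKL} obtain the error bound $m^3n^{m+1}L(p)/(6r)$ when $r\ge mn$, and $n^2L(p)/r$ in the quadratic case. For fixed $n$ the rate was improved to $r^{-2}$ by Laurent and Slot~\cite{LS}, and to $r^{-4}$ in~\cite{BGH}. The upper bounds below apply a fortiori to these representations.

\subsection{Error bounds for Putinar type representations}
De Klerk and Laurent conjectured that $x_1\cdots x_n+\frac1{n(n+2)}\in M_n$ for even $n$. Our starting point is the following consequence.

\begin{theorem}[Magron~\cite{Mag}]\label{th:magron}
Suppose that this conjecture is true, and let $p\in\R_m[x]$. If $\pmin>0$, then $p\in M_r$ for some $r\le\lceil\exp(m^3n^{m+1}L(p)/\pmin)\rceil$. Moreover, for $r\ge\max(m,2^n)$,
\[
\pmin-\pput\le\frac32\binom{m+1}3\frac{n^{m+1}L(p)}{\log_2r}+\frac{\pmax-\pmin}{r+2}\,.
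\]
\end{theorem}

For fixed $n$, Baldi and Slot~\cite{BS} proved the unconditional rate $1/r$, and Gribling, De Klerk and Vera~\cite{GKV} the rate $\log^3r/r^2$. The best result so far was announced, with formal proofs in Lean, by Blomenhofer et al.

\begin{theorem}[{\cite[Theorems 2.10 and 2.12]{BGH}}]\label{th:bgh}
There are constants $C_{n,m}$ and $r_{n,m}$ such that $\pmin-\pput\le C_{n,m}(\pmax-\pmin)/r^4$ for all $p\in\R_m[x]$ and $r\ge r_{n,m}$. The exponent $4$ is optimal for $p=g_1g_2$.
\end{theorem}

We prove the following, without using the conjecture or Theorem~\ref{th:bgh}.

\begin{theorem}\label{th:main}
There are constants $c,C>0$, depending only on $m$, such that the following holds for all $p\in\R_m[x]$ and even $r\ge m$.
\begin{enumerate}[label=(\roman*)]
\item If $p$ is positive on $Q$, put $\gamma:=n^mL(p)/\pmin$ and $R:=n+(n^3\gamma)^{1/4}$. Then $p\in M_r$ as soon as $r>\min\{(18m\gamma)^2,\ CR\log^3R\}$.
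\item One has
\begin{align}
\pmin-\pput&\le 18\,m\,\frac{n^mL(p)}{\sqrt r}&&\text{for all }r\,,\label{eq:low}\\
\pmin-\pput&\le C\,n^{m-1}L(p)\min\Bigl\{1,\Bigl(\frac{n\log^3r}{r}\Bigr)^4\Bigr\}&&\text{for }r\ge Cn\,.\label{eq:high}
\end{align}
\item Let $n\ge C$. Then $E_m(n,r)\ge c\,n^m/\sqrt r$ for $r\le cn$, and $E_m(n,r)\ge c\,n^{m+3}/r^4$ for $r\ge n$.
\end{enumerate}
\end{theorem}

The proof occupies Sect.~\ref{sec:proof}, and Table~\ref{tab} compares the bounds. By~\eqref{eq:low}, accuracy $\varepsilon n^mL(p)$ is reached at degree $O(\varepsilon^{-2})$ in every dimension. By \eqref{eq:high} and (iii), $E_m(n,r)$ falls from order $n^{m-1/2}$ to order $n^{m-1}$ as $r$ goes from $cn$ to $Cn$. Beyond that point both exponents in $n^{m+3}/r^4$ are optimal.

We do not locate the transition inside $[cn,Cn]$, and we do not remove the factor $\log^{12}r$. Because of this factor, Theorem~\ref{th:bgh} remains the better bound when $n$ is fixed and $r\to\infty$.

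\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Bounds on $E_m(n,r)$, up to constants depending on $m$}\label{tab}
\begin{tabular}{l|lll}
\hline
Source&Upper bound&Lower bound&Range\\ \hline\hline
\cite{Mag} (conditional)&$n^{m+1}/\log r$&&$r\ge2^n$\\
\cite{BS}&$C_{n,m}/r$&$1/r^8$ \ ($m\ge4$)&$r\ge r_{n,m}$\\
\cite{GKV}&$C_{n,m}\log^3r/r^2$&&$r\ge r_{n,m}$\\
\cite{BGH}&$C_{n,m}/r^4$&$1/r^4$ \ ($m\ge4$)&$r\ge r_{n,m}$\\ \hline
Theorem~\ref{th:main}&$n^m/\sqrt r$&$n^m/\sqrt r$&$r\le cn$\\
Theorem~\ref{th:main}&$n^{m+3}\log^{12}r/r^4$&$n^{m+3}/r^4$&$r\ge Cn$, $n\ge C$\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Inequality~\eqref{eq:low} adapts correlation rounding~\cite{BRS,RT}, which gives the same rate for dense problems over finite alphabets~\cite{YZ,JKR}; the new point is to condition continuous variables within the quadratic module. The optimality of that rounding lemma is shown in~\cite{JKR}, whereas (iii) bounds the error of the relaxation itself. Reweighting by sums of squares is used in~\cite{BKS}, and squared approximation kernels in~\cite{GKV}. The gain of a factor $n$ in~\eqref{eq:high} starts from the fact, familiar from Bernstein approximation~\cite{dKL}, that unbiased coordinatewise rounding preserves multilinear terms. Controlling third order terms by second and fourth order ones is in the spirit of Fefferman and Phong~\cite{FP}. Both lower bounds are reductions from the theorem of Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch}.

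\section{Proof of the main result}\label{sec:proof}

A \emph{pseudo-expectation of degree $r$} is a linear form $\Lambda$ on $\R_r[x]$ that is nonnegative on $M_r$ and satisfies $\Lambda(1)=1$. A \emph{bounded product} is a polynomial $w=\prod_iw_i(x_i)$ with $|w_i|\le1$ on $[0,1]$.

\begin{lemma}\label{lem:basic}
Let $\Lambda$ be a pseudo-expectation of degree $r$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $s$ is SOS, $w$ is a bounded product and $\deg s+2\deg w\le r$, then $|\Lambda(sw)|\le\Lambda(s)$.
\item If $r$ is even and $p\in\R_r[x]$, then $|\Lambda(p)|\le\|p\|_1$, and $\pput$ is the infimum of $\Lambda(p)$ over all such $\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Markov--Luk\'acs theorem, a univariate polynomial of degree at most $2d$ that is nonnegative on $[0,1]$ lies in $M_{2d}$. Hence $1-w^2=\sum_iw_1^2\cdots w_{i-1}^2(1-w_i^2)\in M_{2\deg w}$. Now use
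\[
2\pm2ww'=(w\pm w')^2+(1-w^2)+(1-w'^2)\,.
\]
Taking $w'=1$ and multiplying by $s$ gives (a). Taking monomials gives $1\pm x^\alpha\in M_r$ for $|\alpha|\le r$. So $1$ is interior to $M_r$, and (b) follows by separation.
\end{proof}

\subsection{Conditioning and the bound for all orders}

Put $z_i:=2x_i-1$. A \emph{toss at $i$} has two outcomes $Y=\pm2$, with \emph{kernels} $(2\pm z_i)/4$.

\begin{lemma}\label{lem:toss}
Let $T,\ell\ge2$ be integers, let $\Lambda$ be a pseudo-expectation of degree at least $12T+8\ell+4m$, and put $\Lambda^*:=(1-2^{-\ell})\Lambda+2^{-\ell}\int_Q$. If $K$ is a product of at most $T$ toss kernels, then $\Lambda^*(Kq)>0$ for all nonzero $q\in M_{2m}$ with $\int_Qq\ge2^{-\ell}\|q\|_1$.
\end{lemma}
\begin{proof}
Up to a positive factor, $K=\prod_t(1+u_t)$ with $u_t=\pm z_{i_t}/2$. Let $P$ be the Taylor polynomial of $\prod_t\sqrt{1+u_t}$ of total degree $d:=3T+2\ell$ in the $u_t$. The absolute values of the coefficients of $\sqrt{1+u}$ sum to $2$. So $P^2-K$ is a combination of monomials $u^\beta$ with $d<|\beta|\le2d$, whose coefficients have absolute sum at most $4^T$. As $\Lambda(P^2q)\ge0$, Lemma~\ref{lem:basic}(a) gives
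\[
\Lambda(Kq)\ge-4^T2^{-d-1}\|q\|_1=-2^{-T-2\ell-1}\|q\|_1\,.
\]
On the other hand, $2^{-\ell}\int_QKq\ge2^{-T-2\ell}\|q\|_1$.
\end{proof}

The two kernels of a toss sum to $1$. Therefore the numbers $\Lambda^*(K)$ define a consistent probability law for the outcomes of up to $T$ tosses, at indices that are prescribed or drawn independently. If a history $\cF$ of tosses has kernel $K$, put $\Lambda_\cF(q):=\Lambda^*(Kq)/\Lambda^*(K)$, and let $\Cov_\cF$ be the covariance under $\Lambda_\cF$. If $Y$ lists further outcomes and $F_Y$ is a polynomial depending on them, then by definition
\begin{equation}\label{eq:rule}
\E[\Lambda_{\cF,Y}(F_Y)\mid\cF]=\Lambda_\cF(\bar F)\,,
\end{equation}
where $\bar F$ is the average of $F_Y$ computed as if the tosses were independent, a toss at $i$ having mean $z_i$. In particular $\Lambda_\cF(q)$ is a martingale in $\cF$.

For one further toss $Y$ at $i$, \eqref{eq:rule} shows that $\Cov_\cF(q,z_i)$ is the conditional covariance of $\Lambda_{\cF,Y}(q)$ and $Y$. Its square is thus at most $4\Var(\Lambda_{\cF,Y}(q)\mid\cF)$. Let $\cF_t$ extend $\cF_0$ by $t$ tosses at independent uniform indices. Summing the martingale increments gives, for $t$ uniform in $\{0,\dots,N-1\}$,
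\begin{equation}\label{eq:pin}
\E\Bigl[\frac1n\sum_i\Cov_{\cF_t}(q,z_i)^2\Bigm|\cF_0\Bigr]\le\frac4N\Var(\Lambda_{\cF_N}(q)\mid\cF_0)\,.
\end{equation}

\begin{theorem}\label{th:low}
Inequality~\eqref{eq:low} holds for all even $r\ge m$.
\end{theorem}
\begin{proof}
Assume $p(0)=0$ and $L(p)\le1$, so that $\|p\|_1\le2n^m$. By Lemma~\ref{lem:basic}(b) the error is at most $4n^m$, which settles the case $r\le20m^2$. Otherwise apply Lemma~\ref{lem:toss} to a pseudo-expectation $\Lambda$ of degree $r$, with $T=\ell=\lfloor r/40\rfloor\ge2$. Taking $q=x_i$ and $q=1\pm x^\alpha$ shows that $\mu:=\Lambda_{\cF}(x)$ lies in $Q$ and that $|\Lambda_\cF(x^\alpha)|\le1$ for $|\alpha|\le m$.

Let $\cF_0$ be empty and $\cF=\cF_t$, with $N=T$. By~\eqref{eq:pin}, $\E\frac1n\sum_i|\Cov_\cF(x^\alpha,x_i)|\le T^{-1/2}$ for $|\alpha|\le m$. We have
\[
\Lambda_\cF(x_{i_1}\cdots x_{i_d})-\mu_{i_1}\cdots\mu_{i_d}=\sum_{j=2}^d\Cov_\cF(x_{i_1}\cdots x_{i_{j-1}},x_{i_j})\,\mu_{i_{j+1}}\cdots\mu_{i_d}\,.
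\]
Summing over all index tuples yields $|\Lambda^*(p)-\E p(\mu)|\le2(m-1)n^m/\sqrt T$. Also $|\Lambda(p)-\Lambda^*(p)|\le4\cdot2^{-T}n^m\le2n^m/\sqrt T$. Hence $\Lambda(p)\ge\pmin-2mn^m/\sqrt T$, and $T\ge r/80$.
\end{proof}

\subsection{Small boxes away from the boundary}

Call $f=\sum_{d\le m}\langle A_d,x^{\otimes d}\rangle$ \emph{normalized} if $f\ge0$ on $Q$ and the entries of $A_d$ are at most $2n^{-d}$ in absolute value. The polynomial $(p-\pmin)/(n^mL(p))$ is normalized. In this subsection and the next, $f$ is normalized, so that
\begin{equation}\label{eq:der}
\|\partial^\alpha f\|_1\lesssim n^{-|\alpha|}\,.
\end{equation}

\begin{lemma}\label{lem:higher}
Let $\bar x\in Q$ and $U\in\R^n$ be random, possibly dependent, with $\E\langle w,U\rangle^{2m}\le\tau^{2m}$ for every fixed unit vector $w$. Then $|\E\langle\nabla^kf(\bar x),U^{\otimes k}\rangle|\lesssim\tau^k/n$ for $4\le k\le m$.
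\end{lemma}
\begin{proof}
With an independent copy $(\bar x',U')$, one has for $k\le d\le m$
\[
\|\E\,U^{\otimes k}\otimes\bar x^{\otimes(d-k)}\|_F^2=\E\langle U,U'\rangle^k\langle\bar x,\bar x'\rangle^{d-k}\le n^{d-k}\tau^k\,\E|U'|^k\le n^{d-k/2}\tau^{2k}\,.
\]
Since $\|A_d\|_F\le2n^{-d/2}$, Cauchy--Schwarz gives the bound $O(\tau^kn^{-k/4})$.
\end{proof}

\begin{theorem}\label{th:box}
There is a constant $C_1$ with the following property. Let $\sigma\in(0,1)$ and let $\ell\ge C_1\log(n/\sigma)$ be an integer with $\ell\sigma\le1$. Let $y\in Q$ and $D=\operatorname{diag}(d_i)$, where for each $i$ either $d_i=0$, or $d_i\ge\ell\sigma$ and $d_i^2\le\min(y_i,1-y_i)$. Then every pseudo-expectation $\Lambda$ of degree at least $60n+8\ell+4m$ satisfies
\[
\Lambda\bigl(f(y+\sigma Dz)\bigr)\ge-C(\ell\sigma)^4/n\,.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:toss} with $T=5n$. Replacing $\Lambda$ by $\Lambda^*$ costs $O(2^{-\ell})$, which is $O(\sigma^4/n)$. A polynomial $q\ge0$ on $Q$ of degree at most $2m$ has $O(n^{2m})$ Legendre coefficients, each $O(\int_Qq)$, so $\|q\|_1\lesssim n^{2m}\int_Qq$. For $C_1$ large, every $\Lambda_\cF$ is therefore a pseudo-expectation of degree $2m\ge4$.

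Let $Y^0,Y,Y',Y^*$ be four vectors of tosses, each with one toss per coordinate. Let $\cA$ be the history $Y^0$, let $\cF_0$ be $(Y^0,Y,Y')$, and let $\cB:=\cF_t$ as in~\eqref{eq:pin} with $N=n$. Denote by $\mu,\Sigma,\Theta$ the mean, covariance and third central moment of $z$ under $\Lambda_\cA$, and by $\mu',\Sigma',\Theta'$ those under $\Lambda_\cB$. Put $\bar x:=y+\sigma D\mu\in Q$. We shall construct a random vector $Z$ whose moments imitate those of $\sigma D(z-\mu)$. In Steps 1--3 all expectations are conditional on $\cA$.

\smallskip\noindent\emph{Step 1: the residual third moment.}
Put $\bar\Theta:=\E\Theta'$ and $S:=\E\Cov_{\cF_0}(z)$. We claim that
\begin{equation}\label{eq:flat}
S\preceq\Sigma\,,\qquad S\preceq4I\,,\qquad\|\bar\Theta[a,\cdot,\cdot]\|_F^2\lesssim a^TSa\quad(a\in\R^n)\,.
\end{equation}
The law of total variance gives $\E\Sigma'\preceq S\preceq\Sigma$. Together with~\eqref{eq:pin} for $q=\langle a,z\rangle$, it also gives $\E|\Sigma'a|^2\le4a^TSa$. Put $\nu:=z-Y$ and $\nu':=z-Y'$. By~\eqref{eq:rule}, $a^TSa\le\E\Lambda_{\cF_0}(\langle a,\nu\rangle^2)\le4|a|^2$.

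Let $B$ be a matrix with $\|B\|_F\le1$, and put $\bar\nu:=\Lambda_\cB(\nu)$, $\bar\nu':=\Lambda_\cB(\nu')$. Again by~\eqref{eq:rule},
\[
\E\Lambda_\cB\bigl((\nu^TB\nu')^2\bigr)=\sum_{i,j}B_{ij}^2\,\Lambda_\cA\bigl((4-z_i^2)(4-z_j^2)\bigr)\lesssim1\,,\qquad
\E|B^T\bar\nu|^2\le\E\Lambda_\cB(|B^T\nu|^2)\le4\,,
\]
and likewise $\E|B\bar\nu'|^2\le4$. With $U:=z-\mu'$ we have $\nu=U+\bar\nu$, $\nu'=U+\bar\nu'$ and $\Lambda_\cB(U)=0$. Hence
\[
\Lambda_\cB\bigl(\langle a,U\rangle\,U^TBU\bigr)=\Lambda_\cB\bigl(\langle a,U\rangle\,\nu^TB\nu'\bigr)-\bar\nu^TB\Sigma'a-a^T\Sigma'B\bar\nu'\,.
\]
By Cauchy--Schwarz each term on the right has expectation $O(\sqrt{a^TSa})$. This proves~\eqref{eq:flat}.

\smallskip\noindent\emph{Step 2: realizing third moments.}
Let $V$, given $\cB$, be Gaussian with mean $\mu'-\mu$ and covariance $\Sigma'$. Its first three moments given $\cA$ are $0$, $\Sigma$ and $\Theta-\bar\Theta$.

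To realize $\bar\Theta$, let $0\le j\le j_*:=\lceil\log_2(1/\sigma)\rceil$; note that $j_*<\ell$. Let $P_j$ be the spectral projection of $S$ for the interval $(4^{-j},4^{1-j}]$, and put $\Pi_j:=P_0+\dots+P_j$, $\Pi_{-1}:=0$. Then $\sum_j4^{-j}\Pi_j\preceq2S\preceq2\Sigma$. Writing $\bar\Theta[P,P',P'']$ for the composition with three projections, define
\[
B_j:=\bar\Theta[P_j,\Pi_j,\Pi_j]+\bar\Theta[P_j,\Pi_j,\Pi_{j-1}]+\bar\Theta[P_j,\Pi_{j-1},\Pi_{j-1}]\,.
\]
The symmetrization of $B_j$ is $\Theta_j:=\bar\Theta[\Pi_j,\Pi_j,\Pi_j]-\bar\Theta[\Pi_{j-1},\Pi_{j-1},\Pi_{j-1}]$. From~\eqref{eq:flat},
\begin{equation}\label{eq:levels}
\|B_j[a,\cdot,\cdot]\|_F\lesssim2^{-j}|P_ja|\,,\qquad\|\Theta_j\|_F\lesssim2^{-j}\sqrt n\,,\qquad\Bigl\|\bar\Theta-\sum_j\Theta_j\Bigr\|_F\lesssim\sigma\sqrt n\,.
\end{equation}
The last bound uses the same decomposition with $I-\Pi_{j_*}$ in place of $P_j$. Let $G,G'$ be independent centered Gaussian vectors with covariance $\Pi_j$, and put
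\[
W_j:=G+G'+2^jB_j[\cdot,G,G']\,.
\]
This vector is centered and has covariance $\preceq C\Pi_j$. By parity in $G$ and $G'$, only products of the three different summands contribute to its third moment, which is therefore $6\cdot2^j\Theta_j$. For a unit vector $w$, the variable $\langle w,W_j\rangle$ is a Gaussian polynomial of degree two with bounded variance. By hypercontractivity it has bounded moments and exponential tails.

\smallskip\noindent\emph{Step 3: the mixture.}
Let $\lambda\ge2$ be a constant, $\tau_j:=\lambda2^j\sigma$ and $\pi_j:=\lambda^{-3}16^{-j}/6$. Obtain $D_j$ from $D$ by replacing the entries $d_i<\ell\tau_j$ with $0$. Let
\[
Z:=\lambda\sigma DV\ \text{ with probability }\lambda^{-3},\qquad Z:=\tau_jD_jW_j\ \text{ with probability }\pi_j\,.
\]
These cases have total probability at most $1/2$. Let $I'$ be the projection onto the coordinates with $d_i>0$. We have $D_j\Pi_jD_j\preceq2D\Pi_jD+2\ell^2\tau_j^2I'$, as well as $\pi_j\tau_j^2=4^{-j}\sigma^2/(6\lambda)$ and $\pi_j\tau_j^4=\lambda\sigma^4/6$. So these cases contribute at most
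\[
(C/\lambda)\,\sigma^2D\Sigma D+\Delta I',\qquad\Delta:=C\lambda\ell^3\sigma^4,
\]
to the second moment. Fix $\lambda\ge C$. With the remaining probability let $Z$ be centered Gaussian, with covariance chosen so that $\E ZZ^T=\sigma^2D\Sigma D+\Delta I'$. That covariance is at most twice this matrix. Then $\E Z=0$ and
\[
\E Z^{\otimes3}=\sigma^3D^{\otimes3}(\Theta-\bar\Theta)+\sigma^3\sum_jD_j^{\otimes3}\Theta_j\,.
\]
Since $\|D-D_j\|\le\ell\tau_j$, \eqref{eq:levels} shows that this differs from $\sigma^3D^{\otimes3}\Theta$ by $O(\ell^2\sigma^4\sqrt n)$ in Frobenius norm.

If $d_i=0$, then $Z_i=0$. Otherwise $\bar x_i$ is at distance at least $d_i^2/2$ from $\{0,1\}$, and in each case of the mixture $|Z_i|>d_i^2/2$ has probability $O(e^{-c\ell})$. Indeed this event requires $|V_i|>\ell/(2\lambda)$, or $|(W_j)_i|>\ell/2$, or a deviation of a Gaussian variable of variance $O(\sigma^2d_i^2+\Delta)=O(d_i^4/\ell)$. As $\E f(\bar x+Z)^2\lesssim1$ and $f\ge0$ on $Q$, we get for $C_1$ large
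\begin{equation}\label{eq:real}
\E f(\bar x+Z)\ge-C\sqrt{ne^{-c\ell}}\ge-C\sigma^4/n\,.
\end{equation}

\smallskip\noindent\emph{Step 4: comparison.}
Now average over $\cA$ as well, and compare the Taylor expansions at $\bar x$ of $\E f(\bar x+Z)$ and of
\[
\Lambda^*\bigl(f(y+\sigma Dz)\bigr)=\E\Lambda_\cA\bigl(f(\bar x+\sigma D(z-\mu))\bigr)\,.
\]
The terms of order $0$ and $1$ agree. By~\eqref{eq:der} those of order $2$ differ by $O(\Delta/n)$. Those of order $3$ differ by $O(\ell^2\sigma^4/n)$, because $\|\nabla^3f(\bar x)\|_F\lesssim n^{-3/2}$. In view of~\eqref{eq:real}, it remains to show that on both sides the terms of order $k\ge4$ are $O((\ell\sigma)^4/n)$.

Put $X:=Y^*-\mu=(Y^*-Y^0)-\E[Y^*-Y^0\mid\cA]$. Exchanging $Y_i^*$ and $Y_i^0$ preserves the joint law, so $Y^*-Y^0$ is a bounded vector whose law is invariant under coordinate sign changes. The inequalities of Khintchine and Jensen give $\E\langle w,X\rangle^{2m}\lesssim1$ for unit $w$. By~\eqref{eq:rule},
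\[
\mu'-\mu=\E[X\mid\cB]\,,\qquad\Sigma\preceq\E[XX^T\mid\cA]\,,\qquad\Sigma'\preceq\E[XX^T\mid\cB]\,.
\]
So Lemma~\ref{lem:higher} applies to $\sigma DX$ and $\lambda\sigma DV$ with $\tau\lesssim\sigma$, and to the Gaussian case of $Z$ with $\tau\lesssim\sigma+\sqrt\Delta\lesssim\ell\sigma$. It applies to $\tau_jD_jW_j$ with $\tau\lesssim\tau_j\lesssim1$, and $\sum_j\pi_j\tau_j^4\lesssim\ell\sigma^4$. This settles the terms involving $Z$. Finally, by~\eqref{eq:rule} the tensors $\Lambda_\cA((z-\mu)^{\otimes k})$ and $\E[X^{\otimes k}\mid\cA]$ agree at entries with distinct indices. The other $O(n^{k-1})$ entries are bounded and contribute $O(\sigma^k/n)$.
\end{proof}

\subsection{Sums of squares of random degree}

We next reduce the whole hypercube to the boxes of Theorem~\ref{th:box}. Let $\Lambda$ be a pseudo-expectation of degree $r\ge16m$. Let $(K_\omega)$ be a measurable family of univariate SOS with
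\[
\deg K_\omega\le r/(16m)\,,\qquad1-\delta\le\int K_\omega\,d\omega\le1\ \text{ on }[0,1]\,.
\]
Put $\Lambda_0:=\Lambda$. For $i=1,\dots,n$, draw $\omega_i$ with density $\Lambda_{i-1}(K_\omega(x_i))$ and set
\[
\Lambda_i(q):=\Lambda_{i-1}(K_{\omega_i}(x_i)q)/\Lambda_{i-1}(K_{\omega_i}(x_i))\,.
\]
The procedure \emph{fails} with the missing probability at each step. It also fails by \emph{overflow} as soon as the degrees of the chosen kernels sum to more than $r/2$. Until it fails, $\Lambda_i$ is a pseudo-expectation of degree at least $r/2$. By Lemma~\ref{lem:basic}(a), the conditional mean of a function $h(\omega_i)\ge0$ is then at most $\max_{[0,1]}\int h(\omega)K_\omega\,d\omega$.

\begin{lemma}\label{lem:sample}
Let $e_\omega$ be univariate polynomials of degree at most $r/(16m)$ such that, on $[0,1]$,
\[
|e_\omega|\le2\,,\qquad\Bigl|\int K_\omega e_\omega\,d\omega\Bigr|\le\delta\,,\qquad\int K_\omega e_\omega^2\,d\omega\le v\le4\,.
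\]
Put $e:=(e_{\omega_i}(x_i))_i$. Then
\[
\bigl|\E[\mathbf 1_{\mathrm{success}}\,\Lambda_n(f(x+e))]-\Lambda(f)\bigr|\lesssim\Pr(\mathrm{overflow})+n\delta+v/n\,.
\]
\end{lemma}
\begin{proof}
Write $f(x+e)=\sum_\alpha\partial^\alpha f(x)e^\alpha/\alpha!$, and put $F_j:=\int K_\omega e_\omega^j\,d\omega$ for $j\ge1$ and $F_0:=1$. In a term $x^\beta e^\alpha$, average over $\omega_n,\dots,\omega_1$ in turn. Step $i$ replaces $\Lambda_i$ by $\Lambda_{i-1}$ and $e_{\omega_i}^{\alpha_i}$ by $F_{\alpha_i}(x_i)$. All polynomials involved are $O(1)$ multiples of bounded products of degree at most $r/4$. By Lemma~\ref{lem:basic}(a), the error at step $i$ is $O(\delta)$ plus a constant times the probability of overflow at that step. Since $\sum_\alpha\|\partial^\alpha f\|_1\lesssim1$, we are left with
\[
\sum_\alpha\frac1{\alpha!}\Lambda\Bigl(\partial^\alpha f\prod_iF_{\alpha_i}(x_i)\Bigr)\,.
\]
The term $\alpha=0$ is $\Lambda(f)$. The terms with some $\alpha_i=1$ sum to $O(\delta)$. For $1\le j\le m$ there are $O(n^j)$ other terms with $j$ nonzero entries, and each is $O(n^{-2j}v^j)$ by~\eqref{eq:der}.
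\end{proof}

Unbiased rounding at an endpoint of $[0,1]$ needs kernels with a simple zero there, and these are not SOS. We replace them by squares whose degree is large only with small probability. Write $x=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. Iterating $\sin^2\theta=\sin^4\theta+\frac14\sin^22\theta$ gives
\begin{equation}\label{eq:dyadic}
x(1-x)=\sum_{j=0}^{J-1}S_j+\eta\,\xi\,,\qquad S_j:=\frac{\sin^4(2^j\theta)}{4^{j+1}}\,,\quad\eta:=4^{-J-1},\quad\xi:=\sin^2(2^J\theta)\,.
\end{equation}
As polynomials in $x$, $S_j$ is a square of degree $2^{j+2}$ and $\xi$ has degree $2^{J+1}$.

\begin{theorem}\label{th:linear}
If $\Lambda$ is a pseudo-expectation of degree $r\ge Cn$, then $\Lambda(f)\ge-C/n$.
\end{theorem}
\begin{proof}
Choose $n\le2^J<2n$. Use the kernels $(1-x)^2$, $x^2$ and $2S_j$ $(j<J)$, with $x+e_\omega$ equal to $0$, $1$ and $1/2$ respectively. The kernels sum to $1-2\eta\xi$, and $\sum K_\omega e_\omega=(2x-1)\eta\xi$. So Lemma~\ref{lem:sample} applies with $\delta=n^{-2}$ and $v=1$. The degree drawn at one step has conditional first, second and fourth moments $O(1)$, $O(\log n)$ and $O(n^2)$. By the Burkholder--Rosenthal inequality~\cite[Theorem 2.12]{HH}, the sum of the conditionally centered degrees has fourth moment $O((n\log n)^2+n^3)$. Overflow thus has probability $O(1/n)$. On success $x+e$ is a constant point of $Q$, so $\Lambda_n(f(x+e))\ge0$.
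\end{proof}

\begin{theorem}\label{th:high}
If $\Lambda$ is a pseudo-expectation of degree $r\ge Cn$, then $\Lambda(f)\ge-Cn^3\log^{12}r/r^4$.
\end{theorem}
\begin{proof}
Take large constants $C_2$ and then $C_3$, and put
\[
\ell:=\lceil C_2\log r\rceil,\quad k:=\Bigl\lfloor\frac r{C_3n\ell^2}\Bigr\rfloor,\quad h:=\frac{2\pi}k,\quad\sigma:=8h,\quad\rho:=\pi\ell\sigma,\quad s:=4\rho^2 .
\]
We may assume $k\ge10^4\ell$, since otherwise $r\lesssim n\log^3r$ and Theorem~\ref{th:linear} suffices. Then $\rho<1/50$ and $\ell\ge C_1\log(n/\sigma)$. It is enough to prove $\Lambda(f)\ge-C\rho^4/n$. Call a quantity \emph{negligible} if it is $O(r^32^{-\ell})$. For $C_2$ large it is then $O(r^{-5})$, hence $O(\rho^4/n^2)$. In~\eqref{eq:dyadic} choose $J$ with $s/(16n)<\eta\le s/(4n)$.

\smallskip\noindent\emph{Step 1: localization.}
For $\varphi\in[0,\pi]$ define
\[
\kappa(t):=\Bigl(\frac{\sin(kt/2)}{k\sin(t/2)}\Bigr)^{2\ell},\qquad a_\varphi:=\kappa(\theta-\varphi)+\kappa(\theta+\varphi)\,,\qquad w:=\int_0^\pi a_\varphi^2\,d\varphi\,.
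\]
Here $a_\varphi$ is a polynomial in $x$ of degree at most $k\ell$. We have $\kappa\le4^{-\ell}$ for $h\le|t|\le\pi$. Bernstein's inequality gives $\int_{-\pi}^\pi\kappa\ge w_0:=\int_{-\pi}^\pi\kappa^2\gtrsim1/r$. Also $w_0\le w\le2w_0$ on $[0,1]$. So for $x\in[0,1]$, the probability density $a_\varphi^2/w$ gives negligible mass to $|\varphi-\theta|>h$.

For an interval $A\subset[0,\pi]$ with $h$-neighbourhood $A'\subset[0,\pi]$, put $\chi_A:=\int_{A'}a_\varphi\,d\varphi\big/\int_{-\pi}^\pi\kappa$. This polynomial maps $[0,1]$ into $[0,1]$. Up to a negligible error it is $1$ if $\theta\in A$, and $0$ if $\operatorname{dist}(\theta,A)>2h$.

\smallskip\noindent\emph{Step 2: the outcomes.}
An outcome consists of $\varphi$ and possibly a further choice. To it we attach numbers $y,d,\epsilon$ and a polynomial $u$, and we set
\[
\tilde x:=y+\sigma d\,u\,,\qquad e_\omega:=\tilde x+\epsilon\eta\xi-x\,.
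\]

If $\rho\le\varphi\le\pi-\rho$, the kernel is $a_\varphi^2/w$. We take $y:=\sin^2(\varphi/2)$, $d:=\sqrt{y(1-y)}\ge\ell\sigma$, $\epsilon:=0$ and $u:=(x-y)\chi/(\sigma d)$, where $\chi:=\chi_{[\varphi-h,\varphi+h]}$. For $|\theta-\varphi|\le3h$ one has $|x-y|\le3h(d+3h/2)\le4hd$, and elsewhere $u$ is negligible. Hence $|u|\le1/2$ on $[0,1]$. Moreover $\tilde x$ maps $[0,1]$ into $[0,1]$, and $e_\omega=(x-y)(\chi-1)$.

If $\varphi<\rho$, we take $d:=0$, $u:=0$, $\epsilon:=1$ and $\chi:=\chi_{[0,\rho+h]}$, so that $x\chi^2/s\le1/4$ on $[0,1]$. We split the kernel $a_\varphi^2/w$ by multiplying it by the factors
\begin{align*}
&x^2\chi^2/s\quad\text{and}\quad S_j\chi^2/s\quad(j<J)\,,&&\text{with }y:=s\,,\\
&1-\eta/s-x\chi^2/s\quad\text{and}\quad(\eta/s)(1+\xi\chi^2)\,,&&\text{with }y:=0\,.
\end{align*}
By~\eqref{eq:dyadic} the factors in the first line sum to $(x-\eta\xi)\chi^2/s$. So all the factors sum to $1$, and the average of $e_\omega$ over them is $(x-\eta\xi)(\chi^2-1)$. If $\varphi>\pi-\rho$, we use the mirror image under $x\mapsto1-x$, which fixes $\xi$, with $\epsilon:=-1$.

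In all cases, if $|\theta-\varphi|\le h$, then $|e_\omega|\lesssim s$ and the average of $e_\omega$ given $\varphi$ is negligible.

\smallskip\noindent\emph{Step 3: squares and their degrees.}
On $[1/2,2]$, the functions $t$ and $1/t$ can be approximated from below, with relative error $2^{-\ell-1}$, by squares of polynomials of degree $O(\ell)$. For this, truncate and rescale the Taylor series of $t^{\pm1/2}$ at $5/4$. Composing with these approximants, we replace $w_0/w$, $1-\eta/s-x\chi^2/s$ and $1+\xi\chi^2$ by squares. The resulting kernels $K_\omega$ are squares, with $\delta$ negligible and $v\lesssim s^2$.

Their degrees are at most $Ck\ell^2+b_\omega$. Here $b_\omega=2^{j+2}$ for the factor containing $S_j$, $b_\omega=C\ell2^J$ for the factor containing $\xi$, and $b_\omega=0$ otherwise. Since $\ell/\sqrt s\lesssim k$, we have $b_\omega\le b_{\max}:=Ck\sqrt n$. The conditional mean of $b_\omega$ at each step is at most a constant times
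\[
\sum_j2^j\min(1,4^{-j}/s)+\ell2^J\eta/s\lesssim\ell/\sqrt s\lesssim k\,.
\]
The conditional mean of $\exp(b_\omega/b_{\max})$ is thus at most $\exp(C/\sqrt n)$. For $C_3$ large, overflow requires $\sum_ib_{\omega_i}>r/4$, which has probability at most $\exp(C\sqrt n-r/(4b_{\max}))\le2^{-\ell}$. Every degree occurring here and in Step 4 is $O(nk\ell^2)=O(r/C_3)$, so the degree conditions of Lemmas~\ref{lem:basic} and~\ref{lem:sample} hold. By Lemma~\ref{lem:sample} it suffices to show that $\Lambda_n(f(x+e))\ge-C\rho^4/n$ after each successful run.

\smallskip\noindent\emph{Step 4: the remainder $\eta\xi$.}
Fix a successful run and index its data by the coordinates. Let $\mathbf e_i$ be the $i$th unit vector. We compare $f(x+e)=f(\tilde x+\eta\sum_i\epsilon_i\xi(x_i)\mathbf e_i)$ with
\begin{equation}\label{eq:avg}
\frac1n\sum_i\Bigl[(1-\xi(x_i))\,f(\tilde x)+\xi(x_i)\,f(\tilde x+n\eta\epsilon_i\mathbf e_i)\Bigr]\,.
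\end{equation}
The two Taylor expansions at $\tilde x$ agree up to first order. By~\eqref{eq:der} and Lemma~\ref{lem:basic}(a), the values under $\Lambda_n$ differ by $O(\eta^2)$, which is $O(\rho^4/n)$.

Since $n\eta\le s/4$, each of the $2n$ terms in~\eqref{eq:avg} has the form $\zeta(x_i)f(y+\sigma Du)$, with $\zeta\in\{\xi,1-\xi\}$ and with $y,D$ as in Theorem~\ref{th:box}. For polynomials $q(z)$ of degree at most $60n+8\ell+4m$, put
\[
\tilde\Lambda(q):=\Lambda_n\bigl((\zeta(x_i)+2^{-\ell})\,q(u_1(x_1),\dots,u_n(x_n))\bigr)\,.
\]
Let $q$ be SOS. Then $\tilde\Lambda(q)\ge0$, because $\zeta\ge0$ on $[0,1]$. As in Step 3, $1-u_j^2$ is a square plus a univariate polynomial bounded by $2^{-\ell-1}$ on $[0,1]$. Using also $u_j^2\le1/4$, Lemma~\ref{lem:basic}(a) gives
\[
\tilde\Lambda\bigl((1-z_j^2)q\bigr)\ge\bigl(-2^{-\ell-1}+\tfrac34\,2^{-\ell}\bigr)\Lambda_n(q(u))\ge0\,.
\]
So $\tilde\Lambda$ is a pseudo-expectation times a factor in $(0,2]$. By Theorem~\ref{th:box}, $\tilde\Lambda(f(y+\sigma Dz))\ge-C\rho^4/n$. Removing the summand $2^{-\ell}$ has a negligible effect. Summing over the terms of~\eqref{eq:avg} completes the proof.
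\end{proof}

\subsection{Lower bounds}

A \emph{Boolean pseudo-expectation of degree $2d$} is a linear form $\pE$ on the functions of degree at most $2d$ on a discrete cube, with $\pE1=1$ and $\pE h^2\ge0$ for $\deg h\le d$. It defines a pseudo-expectation, since the $g_i$ vanish on $\{0,1\}^N$.

Fix the basis of multilinear monomials, either in $x$ or in $z$, and extend $\pE$ by zero on monomials of degree above $2d$. By Cauchy--Schwarz, $|\pE|\le1$ on all monomials. For $A\ge1$ and $h$ with coefficients $h_S$, the norm $\|h\|_{(A)}:=\sum_S|h_S|A^{|S|}$ is submultiplicative. Splitting $h$ at degree $d$ gives, for every real function $h$,
\begin{equation}\label{eq:tail}
\pE h^2\ge-3A^{-d}\|h\|_{(A)}^2\,.
\end{equation}

We use the following theorem of Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch}. For a large constant $\Delta_0$, a random system of $\Delta_0N_0$ equations $z_iz_jz_k=\pm1$ in $N_0$ signs has two properties with probability $1-o(1)$. No assignment satisfies more than $3/5$ of the equations, and some Boolean pseudo-expectation of degree $\Omega(N_0)$ gives every left-hand side its prescribed value.

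\begin{lemma}\label{lem:graph}
There is $c_0>0$ such that for all large $N$ there are a graph on $N$ vertices, with bounded degree and stability number $\alpha$, and a Boolean pseudo-expectation of degree $2d\ge c_0N$, with $\pE x_ix_j=0$ on edges and $\pE\sum_ix_i\ge\alpha+c_0N$.
\end{lemma}
\begin{proof}
This is the usual conflict graph, as in~\cite{Sch}. Take $N_0=\lfloor N/(4\Delta_0)\rfloor$ and delete the equations that share variables with more than $200\Delta_0$ others. By Markov's inequality, some system with the two properties keeps $4/5$ of its equations. The vertices are the satisfying assignments of the individual remaining equations, and two vertices are adjacent if they contradict each other. Then $\alpha\le3\Delta_0N_0/5$. Substitute for $x_i$ the cubic indicator function of the assignment $i$. This gives $\pE\sum_ix_i\ge4\Delta_0N_0/5$. Finally add isolated vertices, with $x_i=1$, to reach $N$ vertices.
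\end{proof}

\begin{theorem}\label{th:lowerlow}
For every large prime $P$ there are a quadratic form $q$ with bounded coefficients in $O(P)$ variables, and a pseudo-expectation $\Lambda$ of degree at least $cP$, such that $\Lambda(q)\le q_{\min,Q}-cP^{3/2}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:graph} with $N=2P$. The multilinear polynomial $\sum_ix_i-\sum_{ij\text{ edge}}x_ix_j$ has maximum $\alpha$ on $[0,1]^N$. Up to an additive constant it equals $\psi(z)=\langle a,z\rangle+z^TMz$, where $a$ has bounded entries and the symmetric matrix $M$ has zero diagonal and bounded absolute row sums. So $\pE\psi\ge\psi_{\max}+c_0N$, where $\psi_{\max}$ is the maximum on $[-1,1]^N$.

\smallskip\noindent\emph{Spreading the coefficients.}
Let $K,\lambda,b$ be large constants, chosen in this order. For $t=1,\dots,b$, let $B_t$ be the real $N\times N$ form of the unitary matrix $(P^{-1/2}e^{2\pi\mathrm i(tv^2+uv)/P})_{u,v\bmod P}$. By the evaluation of Gauss sums, the entries of $B_t$ and of $B_tB_{t'}^T$ $(t\ne t')$ are at most $P^{-1/2}$ in absolute value. Stack the matrices $b^{-1/2}B_t$ into a $bN\times N$ matrix $U$, so that $U^TU=I$. For $y\in[-1,1]^{bN}$ put $w:=U^Ty/\lambda$ and
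\[
\Phi(z,y):=\langle a,z\rangle+z^TMw-K|w-z|^2+K|z|^2+K|y|^2/(b\lambda^2)\,.
\]
This polynomial is multilinear, and its quadratic coefficients are $O(N^{-1/2})$. On the cube,
\[
\Phi\le\psi(z)+|Mz|^2/(4K)+KN+KN/\lambda^2\le\psi_{\max}+KN+c_0N/4\,.
\]
These facts persist if the signs of some columns of $U$ are changed.

\smallskip\noindent\emph{The value.}
Given $z\in\{\pm1\}^N$, let the $y_j$ be independent signs with means $\sin((\lambda Uz)_j)$, and put $\Lambda_0(F):=\pE[\E_yF]$, using the basis in $z$. Let $W(v):=U^T\sin(\lambda Uv)/\lambda$, with the sine taken coordinatewise. For uniform $v\in\{\pm1\}^N$, Khintchine's inequality gives
\[
\E|W(v)-v|^2\le\lambda^{-2}\sum_j\E(\lambda Uv)_j^6\le15N\lambda^4/b^2\,.
\]
Put $\beta_i:=\E v_iW_i(v)$, so that $\sum_i|\beta_i-1|\le4N\lambda^2/b$. Average $\E_y\Phi=\Phi(z,\sin(\lambda Uz))$ over all sign changes of the columns of $U$. The result is $\langle a,z\rangle+z^TM\operatorname{diag}(\beta)z$ plus a constant that is at least $KN-15KN\lambda^4/b^2$. For $b$ large, some choice of signs therefore gives
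\[
\Lambda_0(\Phi)\ge\psi_{\max}+KN+3c_0N/4\,.
\]

\smallskip\noindent\emph{Positivity.}
Let $h(z,y)$ be multilinear of degree at most $\varepsilon N$, and let $\mathcal N$ be the number of multilinear monomials of such degree. We have $\E_yh^2=\sum_{|T|\le\varepsilon N}h_T^2$, where
\[
h_T:=(\partial_{y_T}h)(z,\sin(\lambda Uz))\prod_{j\in T}\cos((\lambda Uz)_j)\,.
\]
Each $h_T$ is a combination of functions $e^{\mathrm i\langle v,z\rangle}\prod_{i\in S}z_i$ with $|S|\le\varepsilon N$ and $|v|\le\lambda\sqrt{\varepsilon N}$, whose coefficients have absolute sum at most $\|h\|_1$. Also $\|e^{\mathrm i\langle v,z\rangle}\|_{(2)}\le\prod_i(1+2|v_i|)\le e^{2\lambda N\sqrt\varepsilon}$. Let $\E_u$ be the uniform average over all signs. By~\eqref{eq:tail} and $\|h\|_1^2\le\mathcal N\,\E_uh^2$,
\[
\Lambda_0(h^2)\ge-3\cdot2^{-d}\mathcal N^24^{\varepsilon N}e^{4\lambda N\sqrt\varepsilon}\,\E_uh^2\ge-2^{-d/2}\,\E_uh^2
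\]
for a small constant $\varepsilon$. So $(\Lambda_0+2^{-d/2}\E_u)/(1+2^{-d/2})$ is a Boolean pseudo-expectation of degree at least $\varepsilon N$. Its value at $\Phi$ exceeds $\max\Phi$ by at least $c_0N/4$.

To obtain a form, multiply the term $\langle a,z\rangle$ by the average of $N$ new variables in $[-1,1]$, which the pseudo-expectation sets to $1$. The maximum is unchanged, by linearity in that average and by the symmetry that negates all variables. Write each variable as a difference of two variables in $[0,1]$, and multiply by $-\sqrt N$.
\end{proof}

\begin{theorem}\label{th:lowerhigh}
For all large $N$ there is a quadratic form $q\ge0$ on $[0,1]^N$, with bounded coefficients, such that for each $r\ge N$ some pseudo-expectation of degree $r$ satisfies $\Lambda(q)\le-cN^5/r^4$.
\end{theorem}
\begin{proof}
With the graph of Lemma~\ref{lem:graph}, put
\[
q:=\sum_ix_i^2+2\sum_{ij\text{ edge}}x_ix_j-\frac1\alpha\Bigl(\sum_ix_i\Bigr)^2 .
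\]
By the Motzkin--Straus theorem~\cite{MS}, $q\ge0$ on $\R_+^N$. With $a:=\pE\sum_ix_i$ we have $\pE q\le a-a^2/\alpha\le-c_0N$. We shrink $\pE$ towards the origin, which allows its degree to be raised.

Let $k:=\lceil r/N\rceil$ and $\kappa(x):=(\sin(k\theta/2)/(k\sin(\theta/2)))^4$, a polynomial of degree at most $2k$ in $x=\sin^2(\theta/2)$. It satisfies $\kappa(0)=1$, $0\le\kappa\le1$ and $\kappa\lesssim(1+k\theta)^{-4}$, and $\int_0^\pi\kappa^2d\theta$ has order $1/k$. Let $\nu$ be the probability measure proportional to $\prod_i\kappa(x_i)^2d\theta_i$. Then $\int x_i^2d\nu\lesssim k^{-4}$, so $\int q\,d\nu\lesssim N^2k^{-4}$.

Let $\deg h\le r$. The polynomial $H:=h\prod_i\kappa(x_i)$ has degree at most $3kN$. Expand it in Chebyshev polynomials as $\sum_\beta H_\beta\prod_iT_{\beta_i}(1-2x_i)$. There are at most $\binom{3kN+N}N\le(Ck)^N$ terms. By Cauchy--Schwarz and Parseval,
\[
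\Bigl(\sum_\beta|H_\beta|\Bigr)^2\le C^N\int h^2d\nu\,.
\]
We also have $\int h^2d\nu\lesssim(kN)^2\int h^2g_j\,d\nu$. Indeed, as a function of $\theta_j$, $H^2$ is at most $O(kN)$ times its mean. So the points within $c/(kN)$ of $\{0,\pi\}$ carry at most half of its integral.

Let $A\ge1$ and $\tau:=1/(32Ak^2)$, and regard $h(\tau x)$ as a function on $\{0,1\}^N$, using the basis in $x$. Markov's inequality for derivatives gives
\[
\|1/\kappa(\tau x_i)\|_{(A)}\le2\,,\qquad\|T_j(1-2\tau x_i)\|_{(A)}\le1+2A\tau j^2\le e^{j/k}\,.
\]
Hence $\|h(\tau x)\|_{(A)}^2\le C^N\int h^2d\nu$, with $C$ independent of $A$. On $\{0,1\}^N$ we have $g_j(\tau x)=\tau(1-\tau)x_j^2$. Apply~\eqref{eq:tail} to $h(\tau x)$ and to $x_jh(\tau x)$. For $F=h^2$ and $F=h^2g_j$ this yields
\[
\pE F(\tau x)\ge-A^{1-d}C^N\int F\,d\nu\ge-2^{-N}\int F\,d\nu\,,
\]
once $A$ is a large constant. So $\Lambda(F):=(\pE F(\tau x)+2^{-N}\int F\,d\nu)/(1+2^{-N})$ is a pseudo-expectation of degree $r$. For large $N$,
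\[
(1+2^{-N})\Lambda(q)\le-c_0\tau^2N+C2^{-N}N^2k^{-4}\le-cNk^{-4}\,.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}}
In (ii), inequality~\eqref{eq:low} is Theorem~\ref{th:low}. Inequality~\eqref{eq:high} follows from Lemma~\ref{lem:basic}(b) and Theorems~\ref{th:linear} and~\ref{th:high}, applied to $f=(p-\pmin)/(n^mL(p))$.

Under the hypothesis of (i), with $C$ large enough, one of these two error bounds is smaller than $\pmin$. Then $\pput>0$, and so $p\in M_r$.

For (iii), first let $r\le cn$. By Bertrand's postulate we can apply Theorem~\ref{th:lowerlow} with a prime $P$ of order $r$, so that $\Lambda$ has degree at least $r$ and $q$ has $N'\le n/2$ variables. Replace each variable by a sum of $\lfloor n/(2N')\rfloor$ new ones, and let the pseudo-expectation set all of these equal to the old variable. The gap becomes at least $cP^{3/2}(n/P)^2$, which has order $n^2/\sqrt r$. If instead $r\ge n$, Theorem~\ref{th:lowerhigh} with $N=\lfloor n/2\rfloor$ gives a gap of at least $cn^5/r^4$.

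In both cases we have a quadratic form with bounded coefficients and nonpositive minimum that leaves $n'\ge n/2$ variables unused. Let $p$ be its product with the $(m-2)$th power of the sum of the unused variables, and let the pseudo-expectation set those variables to $1$. Then $L(p)\lesssim1$, and both the minimum and the pseudo-expectation are multiplied by $(n')^{m-2}$. This proves (iii).\qed

\end{document}
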